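# Stable Elicitable Quantile Functions Exist Only in Dimension One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A univariate quantile minimizes an expected loss, and the quantile at a uniformly drawn level has the underlying distribution. It is shown that in dimension $d\ge2$ no family of $\mathbb R^d$-valued functionals has both properties, provided that its members are stable under weak convergence and single-valued at smooth positive densities on a convex body. Convex level sets suffice in place of a loss, the index set is arbitrary, and no equivariance is assumed; for $d=1$ the same conditions single out the usual quantile function. For stable geometric risk measures with convex level sets that are also translation and rotation equivariant, we prove that the probability content of every contour comes arbitrarily close to $0$ or to $1$ on spherical distributions when $d\ge2$.

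## 1 Introduction

A risk manager who reports a value-at-risk (VaR) at level 99% relies on two facts. First, the level is a probability, whatever the continuous distribution of the loss. Second, the reported number minimizes an expected loss, so that it can be estimated by regression and competing forecasts of it can be ranked. When several business lines are assessed jointly one would like to keep both facts. The literature on multivariate quantiles, surveyed in Serfling (2002), has largely generalized one or the other.

Loss minimization is the starting point of Breckling and Chambers (1988), Chaudhuri (1996) and Koltchinskii (1997), and leads to geometric VaR. Herrmann, Hofert and Mailhot (2018) add geometric expectiles and treat both as *geometric risk measures*, indexed by the unit ball. They read the index as a confidence level and propose elicitability as a route to backtesting a joint distribution. They also observe that their contours can leave the support of a bounded random vector, as Girard and Stupfler (2017) show for geometric VaR, and they leave a remedy to further research.

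The probabilistic meaning of the level is retained by measure transportation, from Rosenblatt (1952) and Knothe (1957) to Chernozhukov et al. (2017) and Hallin et al. (2021); see also Faugeras and Rüschendorf (2017). The work closest to ours is Hallin and Konen (2024), who compare the two approaches. They point out that geometric quantiles do not transport the reference distribution to the given one, and they relabel the geometric contours, separately for each distribution, to correct their probability content. These findings concern particular constructions. They leave open whether some other loss would reconcile the two approaches.

The standard tool for questions about all losses at once is that elicitable functionals have convex level sets, see Osband (1985) and Gneiting (2011). For real-valued functionals this condition is well understood, see Steinwart et al. (2014). Less is known in the vector-valued case, for which see Frongillo and Kash (2015) and Fissler and Ziegel (2016).

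The aim of this paper is to show that the two approaches cannot be reconciled. We consider functionals of distributions on a convex body that are single-valued at smooth positive densities, have convex level sets, and are stable in the sense of having a compact graph. Every continuous coercive loss with unique minimizers at these densities defines one. We prove three results.

- For $d\ge2$, no family of such functionals reproduces every smooth positive distribution when its index is drawn at random, not even up to a bounded likelihood ratio (Theorem 4.2). The reason is that every single such functional leaves the support of some discrete distribution (Theorem 4.1).
- For $d=1$, the only such family that does so is the usual quantile function, up to relabelling (Theorem 4.3). A different axiomatization of quantiles is given by Fadina, Liu and Wang (2023).
- For $d\ge2$, under translation and rotation equivariance, no contour has a probability content that stays away from both $0$ and $1$ (Theorem 4.4). Hence the norm of the index cannot be a confidence level.

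Section 2 recalls the univariate case and Section 3 sets up the multivariate framework. Section 4 contains the results and their proofs. Section 5 illustrates the role of each assumption, and Section 6 concludes.

## 2 Univariate Quantiles

For $\tau\in(0,1)$ let $\rho_\tau(t)=|\tau-1_{(-\infty,0]}(t)|\,|t|$ be the check loss of Koenker and Bassett (1978). For a bounded $X\sim F$ the set of $\tau$-quantiles is
$$\operatorname*{argmin}_{c\in\mathbb R}\mathbb E[\rho_\tau(X-c)].\tag{2.1}$$
It is the single point $F^{-1}(\tau)$ if the support of $F$ is an interval. If $U$ is uniform on $(0,1)$, then
$$F^{-1}(U)\sim F.\tag{2.2}$$
Property (2.1) concerns one level at a time, while (2.2) concerns the whole family. We generalize them separately.

## 3 Multivariate Quantile Families

### 3.1 Elicitability and Stability

Let $K\subset\mathbb R^d$ be a convex body, that is, a compact convex set with non-empty interior. Denote by $\mathcal P$ the distributions on $K$ with the weak topology. Denote by $\mathcal F\subset\mathcal P$ those whose density is strictly positive on $K$ and smooth, meaning that it extends to a $C^\infty$ function near $K$. We write $\|\cdot\|$ for the Euclidean norm and $B$ for the open unit ball.

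For a finite measure $G$ on $K$, let $J_nG$ have density $\int\kappa_n(\cdot,y)\,G(dy)$, where $\kappa_n(\cdot,y)$ is the probability density on $K$ proportional to $e^{-n\|\cdot-y\|^2}$. The map $J_n$ is linear, sends $\mathcal P$ into $\mathcal F$, and satisfies $J_nG\to G$ weakly.

**Definition 3.1 (Functional).** A *functional* $T$ assigns to each $F\in\mathcal P$ a non-empty set $T(F)\subset\mathbb R^d$, which is a single point whenever $F\in\mathcal F$. We consider two conditions.

- **(L)** *Convex level sets.* For each $x\in\mathbb R^d$ the set $\{F\in\mathcal P:x\in T(F)\}$ is convex.
- **(S)** *Stability.* The graph $\{(F,x):x\in T(F)\}$ is compact.

We identify a singleton with its element. Under (S), the set of $F$ for which $T(F)$ lies in a given open set is open. In particular, $T$ is continuous on $\mathcal F$, and its sample version is consistent there.

**Proposition 3.1 (Loss minimizers).** *Let $A\subset\mathbb R^d$ be closed and non-empty, and let $S:A\times K\to\mathbb R$ be continuous. If $A$ is unbounded, assume $\min_yS(c,y)\to\infty$ as $\|c\|\to\infty$. If*
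$$T(F)=\operatorname*{argmin}_{c\in A}\int S(c,y)\,F(dy)$$
*is a single point for every $F\in\mathcal F$, then $T$ is a functional satisfying (L) and (S).*

*Proof.* Minimizers exist and lie in a fixed compact set. The expected score is jointly continuous in $(c,F)$, which gives (S). It is affine in $F$, which gives (L). ∎

For $\alpha\in B$ and $t=y-c$, this applies to geometric VaR, with loss $\frac12(\|t\|+\langle\alpha,t\rangle)$, and to geometric expectiles, with loss $\frac12\|t\|(\|t\|+\langle\alpha,t\rangle)$. For uniqueness see Chaudhuri (1996) and Herrmann et al. (2018).

### 3.2 The Quantile Transform

**Definition 3.2 (Family).** Let $(I,\nu)$ be any probability space. A *family* is a collection $(T_u)_{u\in I}$ of functionals such that $u\mapsto T_u(F)$ is measurable for each $F\in\mathcal F$. It satisfies (L) or (S) if each member does. Writing $F^T$ for the law of $T_U(F)$ when $U\sim\nu$, we consider a third condition.

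- **(Q)** *Quantile transform.* $F^T=F$ for every $F\in\mathcal F$.

Geometric VaR suggests why (Q) conflicts with the other conditions. If $F$ has $N$ atoms of mass $1/N$, the indices that select a given atom lie in a ball of radius $1/N$. Together these balls have volume of order $N^{1-d}$, so for $d\ge2$ most indices select no atom. The proof of Theorem 4.1 recovers a count of this kind from (L) and (S) alone, for a single functional. Perturbations of the distribution take the place of the index.

## 4 Properties of Functionals with Convex Level Sets

It is convenient to drop normalizations. Let $\mathcal M$ and $\mathcal M_+$ be the positive multiples of the elements of $\mathcal P$ and $\mathcal F$, and put $T(cF)=T(F)$ for $c>0$. Under (L) and (S), the level sets are convex cones, the graph is closed in $\mathcal M\times\mathbb R^d$, and the values are uniformly bounded.

### 4.1 Maps with Convex Fibres

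We first recall a well-known form of the Borsuk–Ulam theorem.

**Lemma 4.1 (Set-valued Borsuk–Ulam theorem).** *Let $\Psi$ assign to each unit vector of $\mathbb R^m$ a non-empty convex subset of $\mathbb R^{m-1}$, and let its graph be compact. Then $\Psi(z)\cap\Psi(-z)\neq\emptyset$ for some $z$.*

*Proof.* By the approximation theorem of Cellina (1969), there are continuous maps $g_n$ on the sphere whose graphs lie within $1/n$ of the graph of $\Psi$. The Borsuk–Ulam theorem gives $z_n$ with $g_n(z_n)=g_n(-z_n)$. Pass to a convergent subsequence. ∎

A *fibre* of a map is a non-empty preimage of a point.

**Lemma 4.2 (Fibres and the boundary).** *Let $C\subset\mathbb R^m$ be a convex body and let $f:C\to\mathbb R^d$ be continuous with convex fibres.*

1. *If $m=d+1$, every fibre meets $\partial C$.*
2. *If every fibre meets $\partial C$, then every fibre $L$ is the convex hull of $L\cap\partial C$.*

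*Proof.* For the first part let $p$ be an interior point, and let $b(z)$ be the point where the ray from $p$ in direction $z$ leaves $C$. By the Borsuk–Ulam theorem, $f(b(z))=f(b(-z))$ for some $z$. The fibre containing these two points contains $p$.

For the second part it suffices to show that the compact convex set $L$ has no extreme point $p$ in the interior of $C$. Such a point would lie outside the convex hull of $L\cap\partial C$. So there is an affine function $\ell$ with $\ell(p)<0$ and $\ell>0$ on $L\cap\partial C$. The compact set $Z=f(\partial C\cap\{\ell\le0\})$ does not contain $f(p)$.

Choose $\varepsilon>0$ such that, for every unit vector $z$, the point $q=p+\varepsilon z$ lies in $C$ and satisfies $\ell(q)<0$ and $f(q)\notin Z$. The fibre through $q$ meets $\partial C$ at a point where $\ell>0$. It therefore meets the hyperplane $\{\ell=0\}$ in a non-empty convex set $\Psi(z)$. The graph of $\Psi$ is compact, so by Lemma 4.1 some pair $p\pm\varepsilon z$ lies in one fibre. This fibre contains $p$ and thus equals $L$, which contradicts the extremality of $p$. ∎

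Let $T$ satisfy (L) and (S). An *$m$-slice* is an affine map $a$ from a convex body in $\mathbb R^m$ to $\mathcal M_+$. Then $T\circ a$ is continuous with convex fibres, which we call the fibres of the slice.

**Definition 4.1 (Rank).** The *rank* of $T$ is the smallest $k\ge0$ such that every fibre of every $(k+1)$-slice meets the boundary of the domain.

By Lemma 4.2, the rank is at most $d$. If it is zero, then $T$ is constant on every segment in $\mathcal F$, and hence on $\mathcal F$.

### 4.2 Leaving the Support

Let $d\ge2$ and let $T$ satisfy (L) and (S). For $G\in\mathcal M$, denote by $\overline T(G)$ the set of all limits of sequences $T(F_n)$ with $F_n\in\mathcal M_+$ and $F_n\to G$. The graph of $\overline T$ is closed, and $\overline T(G)\subset T(G)$.

Until Theorem 4.1 we also assume that $T$ has rank $k\ge1$ and maps $\mathcal F$ into $K$. We begin by constructing a slice that can be combined with arbitrary changes of the distribution near the value of $T$.

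Since $k$ is minimal, some $k$-slice $a:C\to\mathcal M_+$ has a fibre that misses $\partial C$. We may assume that this fibre contains $0$. Put $F_0=a(0)$ and $x_0=T(F_0)\in K$, and write $a(w)=(1+\langle w,g\rangle)F_0$ with $g:K\to\mathbb R^k$ smooth.

For $r>0$ let $O$ be the open ball of radius $r$ about $x_0$, and let $D=K\cap\overline O$, which is a convex body. Take a smooth $\chi:\mathbb R^d\to[0,1]$ that vanishes on $\overline O$ and equals $1$ at distance at least $2r$ from $x_0$. For $w\in C$, the function $\psi_w=1+\chi\langle w,g\rangle$ is positive on $K$ and equals $1$ on $D$. Put $\mu=F_0(D)$ and $H^*=F_0|_D/\mu$. Let $\mathcal H$ be the compact set of measures on $D$ with mass at most $2$, and define
$$G(H,w)=\psi_w\,F_0|_{K\setminus D}+\mu H,\qquad H\in\mathcal H,\ w\in C.$$
This map is jointly affine, and $G(H^*,w)=\psi_wF_0\in\mathcal M_+$.

As $r\to0$, the total variation of $G(H,w)-a(w)$ tends to zero uniformly in $(H,w)$. Since $x_0\notin T(a(\partial C))$, condition (S) allows us to fix $r$ so small that $G(H,w)\in\mathcal M$ throughout and
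$$T(G(H,w))\cap D=\emptyset\qquad\text{for all }H\in\mathcal H,\ w\in\partial C.\tag{4.1}$$
For $x\in D$ put
$$R(x,H)=\{w\in C:x\in T(G(H,w))\}.$$
These sets are convex, possibly empty, and lie in the interior of $C$. The graph of $R$ is compact, and (L) gives
$$(1-t)R(x,H)+tR(x,H')\subset R\big(x,(1-t)H+tH'\big),\qquad 0\le t\le1.\tag{4.2}$$
The definition of the rank yields a converse.

**Lemma 4.3 (Chords).** *Let $H,H'\in\mathcal H$, and let $a_n:[0,1]\times C\to\mathcal M_+$ be slices with $a_n(t,v)\to G((1-t)H+tH',v)$ for all $(t,v)$. Suppose that $t_n\in(0,1)$, $t_n\to\lambda$ and $T(a_n(t_n,w))\to x\in D$. Then $w=(1-\lambda)v+\lambda v'$ for some $v\in R(x,H)$ and $v'\in R(x,H')$.*

*Proof.* Since the $a_n$ are affine, they also converge along convergent sequences of arguments. Let $L_n$ be the fibre of $a_n$ through $(t_n,w)$. If infinitely many $L_n$ met $[0,1]\times\partial C$, a limit point would contradict (4.1).

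The $a_n$ are $(k+1)$-slices, so the second part of Lemma 4.2 applies. For large $n$, it shows that $L_n$ is the convex hull of the two convex sets $L_n\cap\{t=0\}$ and $L_n\cap\{t=1\}$. Hence $w=(1-t_n)v_n+t_nv_n'$ with $(0,v_n),(1,v_n')\in L_n$. Pass to a convergent subsequence and use (S). ∎

Let $D^*$ be the closed set of those $x\in D$ for which $R(x,H)\ne\emptyset$ for every probability measure $H$ on $D$. For $N\ge2$ and $y=(y_0,\dots,y_N)\in D^{N+1}$ write
$$H_y=\frac1N\sum_{j=0}^N\delta_{y_j},\qquad H_y^{(i)}=\frac1N\sum_{j\ne i}\delta_{y_j}.$$

**Lemma 4.4 (Removing an atom).** *Let $y_0,\dots,y_N$ be distinct interior points of $D$, and suppose that $y_i\in\overline T(G(H_y,w))$. Then $y_i\in D^*$ and*
$$w\in\Big(1-\frac1N\Big)R\big(y_i,H_y^{(i)}\big)+\frac1N\,C.\tag{4.3}$$

*Proof.* Take $F_n\in\mathcal M_+$ with $F_n\to G(H_y,w)$ and $T(F_n)\to y_i$. Choose smooth functions $\phi_j$ with values in $[0,1]$, disjoint supports in $O$, and $\phi_j(y_j)=1$. Note that $(\psi_v/\psi_w)\,G(H_y,w)=G(H_y,v)$, and that $\psi_v/\psi_w=1$ on $D$.

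Given a probability measure $H'$ on $D$, consider the slices
$$a_n(t,v)=\Big(\frac{\psi_v}{\psi_w}-t\sum_j\phi_j\Big)F_n+t\mu\,J_nH'.$$
They converge to $G((1-t)H_y+tH',v)$, and $a_n(0,w)=F_n$. By continuity there are $t_n\downarrow0$ with $T(a_n(t_n,w))\to y_i$. Lemma 4.3 shows that $R(y_i,H')\ne\emptyset$. Thus $y_i\in D^*$.

Next consider the slices
$$a_n(t,v)=\Big(\frac{\psi_v}{\psi_w}+\Big(1-\frac1n\Big)(Nt-1)\phi_i\Big)F_n.$$
They converge to $G(H_y^{(i)}+t\delta_{y_i},v)$, and $a_n(1/N,w)=F_n$. Lemma 4.3 with $t_n=1/N$ gives (4.3). ∎

Call a convex subset of $\mathbb R^k$ *thin* if it is empty or has dimension at most $k-2$. The next lemma is where $d\ge2$ is used.

**Lemma 4.5 (Generic thinness).** *For every $N\ge2$, the $y\in D^{N+1}$ with the following property are dense: for each $i$, either $y_i\notin D^*$ or $R(y_i,H_y^{(i)})$ is thin.*

*Proof.* We first show that $R(x,H^*)$ is thin for a dense set of $x\in D$. The non-empty sets $R(x,H^*)$ are fibres of the continuous map $f(w)=T(\psi_wF_0)$. A convex set of dimension at least $k-1$ in the interior of $C$ meets some segment $\sigma\subset C$ with rational endpoints. By Baire's theorem it therefore suffices to show that each compact set $f(\sigma)$ has empty interior.

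The fibres of $f|_\sigma$ are disjoint intervals, so only countably many points have more than one preimage in $\sigma$. If $f(\sigma)$ had interior points, then, as $d\ge2$, it would contain a circle avoiding these points. The inverse of $f|_\sigma$ would embed this circle continuously in a segment, which is impossible.

Now fix $i$, and let $E_i$ be the set of $y$ with the stated property for this $i$. For each $m\in\mathbb N$, the conditions that $y_i\in D^*$ and that $R(y_i,H_y^{(i)})$ contains a $(k-1)$-dimensional ball of radius $1/m$ define a closed set of $y$. For $k=1$ such a ball is a point. These closed sets make up the complement of $E_i$, so $E_i$ is a $G_\delta$ set. By Baire's theorem it remains to show that $E_i$ is dense.

Let $R(x,H^*)$ be thin. We show that $y\in E_i$ when $y_i=x$, for a dense set of the remaining coordinates. This is trivial if $x\notin D^*$. Otherwise $R(x,H^*)$ is non-empty, so $k\ge2$ and this set has width zero in two orthogonal directions. For a probability measure $H$ on $D$, let $b(H)$ be the sum of the widths of the non-empty set $R(x,H)$ in these directions. The function $b$ is bounded, non-negative and upper semicontinuous. It is concave by (4.2), and $b(H^*)=0$.

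Let $\widehat H_1,\widehat H_2,\dots$ be the empirical measures of independent samples of size $N$ from $H^*$. Their averages converge weakly to $H^*$ almost surely. By the law of large numbers, almost surely,
$$\mathbb E[b(\widehat H_1)]=\lim_{m\to\infty}\frac1m\sum_{l=1}^mb(\widehat H_l)\le\limsup_{m\to\infty}b\Big(\frac1m\sum_{l=1}^m\widehat H_l\Big)\le0 .$$
Thus $R(x,\widehat H_1)$ is thin almost surely. Since $H^*$ has support $D$, the claim follows. ∎

We now drop the two additional assumptions on $T$ and combine the lemmas.

**Theorem 4.1 (Leaving the support).** *Let $d\ge2$ and let the functional $T$ satisfy (L) and (S). Then there are a finitely supported $G\in\mathcal P$, a weak neighbourhood $\mathcal N$ of $G$ and $\varepsilon>0$ such that*
$$\operatorname{dist}\big(T(F),\operatorname{supp}G\big)\ge\varepsilon\qquad\text{for all }F\in\mathcal F\cap\mathcal N.$$

*Proof.* Suppose not. Then
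$$\overline T(G)\cap\operatorname{supp}G\ne\emptyset\tag{4.4}$$
for all finitely supported $G$. Every $G\in\mathcal M$ is a limit of finitely supported measures carried by $\operatorname{supp}G$, so (4.4) holds on all of $\mathcal M$. In particular, $T$ maps $\mathcal F$ into $K$ and is not constant there. Hence $k\ge1$, and the preceding construction applies.

We have $T(G(H^*,0))=x_0\in O$. By (S) there are a ball $C_0\subset C$ about $0$ and an open neighbourhood $\mathcal U$ of $H^*$ in $\mathcal H$ such that $T(G(H,w))\subset O$ on $\mathcal U\times C_0$. Consider the $y\in D^{N+1}$ with distinct interior entries and $H_y\in\mathcal U$. They form an open set, and sampling from $H^*$ shows that it is non-empty for all large $N$. Choose in it a point $y$ with the property in Lemma 4.5.

Let $w\in C_0$. The support of $G(H_y,w)$ meets $O$ only in $y_0,\dots,y_N$. So (4.4) gives an $i$ with $y_i\in\overline T(G(H_y,w))$. By Lemma 4.4 and the choice of $y$, relation (4.3) holds and $R(y_i,H_y^{(i)})$ is thin. For $k=1$ this is a contradiction, because thin sets are then empty.

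For $k\ge2$ let $\Delta$ be the diameter of $C$. The right-hand side of (4.3) lies in $C$ and has width at most $\Delta/N$ in two orthogonal directions. Its volume is therefore at most $\Delta^k/N^2$. At most $N+1$ such sets cover $C_0$, so
$$\operatorname{vol}(C_0)\le\frac{(N+1)\Delta^k}{N^2}.$$
This is false for large $N$. ∎

### 4.3 Families with the Quantile Transform Property

Theorem 4.1 applies to each member of a family. A countability argument finds one distribution that works for many members at once, which gives our main result.

**Theorem 4.2 (Non-existence for $d\ge2$).** *Let $d\ge2$ and let the family $(T_u)_{u\in I}$ satisfy (L) and (S). Then there are a closed set $A\subset\mathbb R^d$, a number $\delta>0$ and $F_n\in\mathcal F$ such that*
$$F_n(A)\to0\qquad\text{and}\qquad F_n^T(A)\ge\delta\ \text{ for all }n.$$
*In particular (Q) fails, and there is no constant $c$ with $F^T\le cF$ for all $F\in\mathcal F$.*

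*Proof.* Let $\mathcal G$ be the countable set of finitely supported distributions on $K$ with rational atoms and weights. For $G\in\mathcal G$ and $m\in\mathbb N$ consider the measurable set
$$I(G,m)=\big\{u:\operatorname{dist}(T_u(J_nG),\operatorname{supp}G)\ge1/m\text{ for all }n\ge m\big\}.$$
The conclusion of Theorem 4.1 persists, with $\varepsilon/2$, under small changes of the atoms and weights of $G$. Hence the sets $I(G,m)$ cover $I$, and one of them has measure $\delta>0$. For this pair take $A=\{x:\operatorname{dist}(x,\operatorname{supp}G)\ge1/m\}$ and $F_n=J_{m+n}G$. Then $F_n^T(A)\ge\delta$, while $\limsup F_n(A)\le G(A)=0$. ∎

Thus no family of losses as in Proposition 3.1, convex or not, extends both (2.1) and (2.2) to $d\ge2$. On the line, the quantiles (2.1) satisfy all three conditions, and they are the only solution.

**Theorem 4.3 (Uniqueness for $d=1$).** *Let $d=1$ and let the family $(T_u)_{u\in I}$ satisfy (L), (S) and (Q). Then there is a uniformly distributed $\tau:I\to[0,1]$ such that, for $\nu$-almost every $u$, we have $T_u(F)=F^{-1}(\tau(u))$ for all $F\in\mathcal F$.*

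*Proof.* Along a segment in $\mathcal M_+$, the map $T_u$ is a continuous real function whose fibres are intervals, so it is monotone. Hence $\{T_u\le x\}$ and $\{T_u>x\}$ are complementary convex cones in $\mathcal M_+$. Put $E_x(F)=\{u:T_u(F)\le x\}$. By (Q), its measure is the fraction of the mass of $F$ to the left of $x$.

Let $x$ be interior to $K$, and let the distribution functions of $F,F'\in\mathcal F$ satisfy $F(x)=F'(x)=p$. We claim that $E_x(F)=E_x(F')$ up to a null set. With $\phi_n(y)=1/(1+e^{n(y-x)})$, put $V_n=\phi_nF$ and $W_n=(1-\phi_n)F$. Define $V_n',W_n'$ likewise from $F'$, and put $W_n''=(W_n+W_n')/2$. Let
$$s_n(u)=\inf\{s\in\mathbb Q,\ s>0:\ T_u(sV_n+W_n)\le x\},$$
and define $s_n'$ and $s_n''$ with $W_n'$ and $W_n''$ in place of $W_n$.

The measure of $E_x(V_n)$ tends to $1$. On this set, the inequality defining $s_n$ holds for $s>s_n$ and fails for $0<s<s_n$, and similarly for $s_n'$ and $s_n''$. So all three variables converge in law to the distribution on $(0,\infty)$ with distribution function $sp/(sp+1-p)$. Convexity of $\{T_u>x\}$ gives $s_n''\ge(s_n+s_n')/2$ with probability tending to $1$. For the bounded, increasing and strictly concave function $h(s)=s/(1+s)$ we obtain
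$$\limsup_{n\to\infty}\int\Big[h\Big(\frac{s_n+s_n'}2\Big)-\frac{h(s_n)+h(s_n')}2\Big]d\nu\le0 .$$
By tightness, $s_n-s_n'\to0$ in probability. The limit law has no atom at $1$, so $\nu(E_x(F)\,\triangle\,E_x(V_n+W_n'))\to0$. Exchanging the roles of the two cones gives $\nu(E_x(V_n+W_n')\,\triangle\,E_x(F'))\to0$. This proves the claim.

Working modulo null sets, we may now write $E_{x,p}$ for this set of measure $p$. If $x<x''$ and $p<p'$, then some $F\in\mathcal F$ has $F(x)=p$ and $F(x'')=p'$, so that $E_{x,p}\subset E_{x'',p'}$. Any two sets $E_{x,p}$ and $E_{x',p}$ therefore lie in a common set of measure $p'$. Letting $p'\downarrow p$ shows that they coincide.

Let $F_*$ be uniform on $K$ and put $\tau(u)=F_*(T_u(F_*))$, which is uniform by (Q). We have shown that $E_x(F)=\{\tau\le F(x)\}$. Letting $x$ range over the rationals gives $T_u(F)=F^{-1}(\tau(u))$ almost everywhere, for each $F$. Both sides are continuous on the separable space $\mathcal F$, so one null set serves for all $F$. ∎

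### 4.4 Confidence Levels of Geometric Risk Measures

A user of a geometric risk measure may ask for much less than (Q), namely that one contour encloses roughly a prescribed probability. Call a collection $(T_\alpha)_{\alpha\in B}$, defined on the laws of all bounded random vectors, *equivariant* if
$$T_{A\alpha}(AX+a)=A\,T_\alpha(X)+a$$
for all orthogonal matrices $A$ and all $a\in\mathbb R^d$. Geometric VaR and geometric expectiles are equivariant, see Herrmann et al. (2018).

Let $\mathcal S$ be the class of spherically symmetric distributions with a smooth positive density on some closed ball about the origin. Suppose that $T_\alpha$ is single-valued at $F\in\mathcal S$ and that $\|\alpha\|=r>0$. Equivariance then gives $T_\alpha(F)=t_r(F)\,\alpha/r$ for a real number $t_r(F)$. The contour at level $r$ is thus a sphere, and its probability content is
$$c_r(F)=\mathbb P\big[\|X\|\le|t_r(F)|\big],\qquad X\sim F.$$

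**Theorem 4.4 (No confidence level).** *Let $d\ge2$ and let $(T_\alpha)_{\alpha\in B}$ be equivariant. Suppose that, on every closed ball $K$, each $T_\alpha$ is a functional satisfying (L) and (S). Then for every $r\in(0,1)$,*
$$\inf_{F\in\mathcal S}c_r(F)=0\qquad\text{or}\qquad\sup_{F\in\mathcal S}c_r(F)=1 .$$

*Proof.* Suppose that $2\varepsilon\le c_r\le1-2\varepsilon$ on $\mathcal S$ for some $\varepsilon>0$. Fix $\alpha$ of norm $r$ and write $T=T_\alpha$. Let $\mathcal S_3$ consist of the members of $\mathcal S$ whose support has radius $3$. On this convex class $t_r$ is continuous and non-zero. So there is a unit vector $e=\pm\alpha/r$ such that $T(F)=t(F)e$ with $t(F)>0$ for all $F\in\mathcal S_3$.

Let $K$ be the ball of radius $5$ about the origin. Call a measure *axial* if it is invariant under the orthogonal maps fixing $e$. On axial members of $\mathcal M_+$, the functional $T$ takes values in $\mathbb Re$, and it is monotone along segments as in the proof of Theorem 4.3. The map $J_n$ is linear and preserves axial measures. Hence
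$$\mathcal D_\pm=\{G\in\mathcal M\text{ axial}:\ \pm\langle T(J_nG),e\rangle>0\text{ for all large }n\}$$
are two disjoint convex cones. By (S), $\mathcal D_\pm$ contains all axial members of the open set $\{G:\pm\langle x,e\rangle>0\text{ for all }x\in T(G)\}$. We construct a measure that lies in both cones.

Choose $P^+,P^-\in\mathcal S_3$ such that $P^+$ has mass less than $2\varepsilon$ within radius $2$, and $P^-$ has mass more than $1-2\varepsilon$ within radius $1$. Then $t(P^+)>2$ and $t(P^-)<1$. For $s\in[1,2]$ let $P_s^\pm$ be the translate of $P^\pm$ by $-se$. By compactness there is $\eta>0$ such that
$$\varepsilon P_s^\pm+M\in\mathcal D_\pm\tag{4.5}$$
for all $s\in[1,2]$ and all axial measures $M$ of mass at most $\eta$.

For $0<h<1/2$, let $W_s^\pm$ be the uniform distribution on the sphere with centre $-se$ and radius $s\pm h$, convolved with a smooth radial density supported within radius $h/2$. The mixture $(1-\varepsilon)W_s^\pm+\varepsilon P_s^\mp$ is a translate of a member of $\mathcal S_3$. Its mass within distance $s$ of its centre is at most $\varepsilon$ for the upper sign, and at least $1-\varepsilon$ for the lower sign. The radius of its contour is accordingly larger or smaller than $s$, so that
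$$(1-\varepsilon)W_s^\pm+\varepsilon P_s^\mp\in\mathcal D_\pm.\tag{4.6}$$

Let $\Sigma$ be the law of $s(\theta-e)$, where $s$ and $\theta$ are independent and uniform on $[1,2]$ and on the unit sphere. The Jacobian $s^{d-1}(1-\langle\theta,e\rangle)$ vanishes only at $\theta=e$, which is a null event for $d\ge2$. So $\Sigma$ has a density. Up to an error $O(h)$ in total variation, $\int_1^2W_s^\pm ds$ is a mollified translate of $\Sigma$ by $\pm he$. Both integrals therefore tend to $\Sigma$ in total variation as $h\to0$.

For fixed $h$, the maps $s\mapsto W_s^\pm$ are continuous in total variation. We can thus choose $h$ and a finite grid in $[1,2]$ such that $\overline W^+-\overline W^-$ has total variation at most $\eta$, where bars denote averages over the grid. The Jordan decomposition gives axial measures $M,M'$ of mass at most $\eta$ with $(1-\varepsilon)\overline W^++M=(1-\varepsilon)\overline W^-+M'$. Consequently
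$$\big[(1-\varepsilon)\overline W^++\varepsilon\overline P^-\big]+\big[\varepsilon\overline P^++M\big]=\big[(1-\varepsilon)\overline W^-+\varepsilon\overline P^+\big]+\big[\varepsilon\overline P^-+M'\big].$$
By (4.5) and (4.6), the left-hand side lies in $\mathcal D_+$ and the right-hand side in $\mathcal D_-$. This is a contradiction. ∎

The relabelled geometric quantiles of Hallin and Konen (2024) are equivariant and have exact probability content. By Theorem 4.4, they therefore cannot satisfy both (L) and (S).

## 5 Illustration

In this section $K=[0,1]^d$ with $d\ge2$. We first show that any two of the three conditions are compatible, and then examine two ways of relaxing them.

### 5.1 Classical Constructions

*Conditions (L) and (S).* Geometric VaR and geometric expectiles satisfy both by Proposition 3.1. So does the vector of marginal quantiles at levels $(1+\alpha_j)/2$. For $d=2$, its contour at level $r$ has content $\mathbb P[V_1^2+V_2^2\le r^2]$, where $V_1$ and $V_2$ are each uniform on $(-1,1)$. This is at most $r$, and at least $1-2/(3r^2)$ by Markov's inequality. Hence rotation equivariance cannot be dropped from Theorem 4.4.

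*Conditions (S) and (Q).* Let $\nu$ be uniform on $B$. By Brenier (1991) there is a unique convex $\varphi_F$ on $B$ with $\varphi_F(0)=0$ whose gradient maps $\nu$ to $F$. Put $T_u(F)=\partial\varphi_F(u)\subset K$. For $F\in\mathcal F$ the potential is differentiable by Caffarelli (1992), since both densities are bounded away from zero and infinity on convex domains. The potentials are uniformly Lipschitz, so by uniqueness $F_n\to F$ implies $\varphi_{F_n}\to\varphi_F$ uniformly. This gives (S).

*Conditions (L) and (Q).* Let $\nu$ be uniform on $(0,1)^d$ and put $F^{(1)}=F$. Recursively, let $x_j$ be the lower $u_j$-quantile of the $j$th margin of $F^{(j)}$. Let $F^{(j+1)}$ be the weak limit, along a fixed free ultrafilter, of $F^{(j)}$ conditioned on $\{|y_j-x_j|<1/n\}$. Put $T_u(F)=x$. On $\mathcal F$ this is the Knothe–Rosenblatt map, so (Q) holds; the ultrafilter only serves to extend it to $\mathcal P$. If $T_u(F)=T_u(G)=x$, then by induction the $j$th measure built from a mixture of $F$ and $G$ is a mixture of $F^{(j)}$ and $G^{(j)}$. It therefore has the same lower quantile $x_j$, which gives (L).

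### 5.2 Small Additive Errors

The number $\delta$ in Theorem 4.2 necessarily depends on the family.

**Proposition 5.1 (Quantiles on an arc).** *Let $d=2$ and $\varepsilon>0$. There is a family of loss minimizers as in Proposition 3.1 with $|F^T(A)-F(A)|\le\varepsilon$ for all $F\in\mathcal F$ and all Borel sets $A$.*

*Proof.* By Osgood (1903) there is a continuous injection $\gamma:[0,1]\to\mathbb R^2$ whose image $\Gamma$ covers $[-1,1]^2$ up to a set of area $\varepsilon$. Extend $\gamma^{-1}$ to a continuous $g:\mathbb R^2\to[0,1]$. Let $u=(s,\tau)$ be uniform on $K\times(0,1)$, and use the score $\rho_\tau(g(y-s)-g(c-s))$ for $c\in s+\Gamma$.

For $X\sim F\in\mathcal F$, the support of $g(X-s)$ is an interval. So its $\tau$-quantile $q$ is unique, and $T_u(F)=s+\gamma(q)$. By (2.2), $F^T$ is the law of $s+\gamma(g(X-s))$ with $s$ independent of $X$. This equals $X$ unless $X-s\notin\Gamma$, which has probability at most $\varepsilon$. ∎

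### 5.3 One Auxiliary Coordinate

Expected shortfall becomes elicitable when reported together with VaR, see Fissler and Ziegel (2016). Something similar is possible here. Quantiles along a Hilbert curve are used for sampling by Gerber and Chopin (2015). To obtain a continuous score we randomize the encoding, following the idea behind the averaging operators of Milyutin (1966).

**Proposition 5.2 (Joint elicitability).** *There are a continuous map $\pi:[0,1]\to K$ and continuous scores $S_\tau(t,y)$, convex in $t\in[0,1]$, with the following property. For $F\in\mathcal F$ and $\tau\in(0,1)$ the expected score has a unique minimizer $t_\tau(F)$, and $\pi(t_U(F))\sim F$ for uniform $U$.*

*Proof.* Let $\gamma$ be a Hilbert curve filling $[0,1]^{d+1}$, and let $h(y,s)=(y_1^{1+s},\dots,y_d^{1+s},s)$, which is a homeomorphism of this cube. Put $\iota(y,s)=\min\gamma^{-1}(h(y,s))$, and let $\pi$ consist of the first $d$ coordinates of $h^{-1}\circ\gamma$. Then $\pi(\iota(y,s))=y$. Define
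$$S_\tau(t,y)=\int_0^1\rho_\tau(\iota(y,s)-t)\,ds.$$
For fixed $y$ and all but countably many $s$, no coordinate of $h(y,s)$ is a dyadic rational in $(0,1)$. Such a point has a single preimage under $\gamma$, so $\iota$ is continuous at $(y,s)$. By dominated convergence, $S_\tau$ is continuous.

Let $X\sim F\in\mathcal F$ and let $V$ be independent and uniform on $[0,1]$. Every non-degenerate interval contains the preimage under $\gamma$ of an open cube, so $\iota(X,V)$ has support $[0,1]$. Its $\tau$-quantile is the unique minimizer $t_\tau(F)$. By (2.2), $\pi(t_U(F))$ has the law of $\pi(\iota(X,V))=X$. ∎

The pair $(\pi(t_\tau),t_\tau)$ is thus elicited by the continuous score $S_\tau(t,y)+\|c-\pi(t)\|$. Theorem 4.2 shows that the additional coordinate cannot be omitted from the report.

## 6 Conclusion

We studied functionals that are single-valued at smooth positive densities on a convex body. Among them, convex level sets, stability and the quantile transform are compatible only in dimension one, where they characterize the usual quantile function. In higher dimensions, geometric quantiles, optimal transport quantiles and the Knothe–Rosenblatt map each satisfy exactly two of the three conditions. For stable, elicitable and equivariant geometric risk measures, no choice of loss turns the norm of the index into a confidence level. These statements concern the scoring of individual quantiles. They do not prevent scoring a whole transport map through the distribution it generates.

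Several questions remain open. Our proof uses (L) at distributions with atoms, and we do not know whether it suffices to assume it on $\mathcal F$. We also do not know whether Theorem 4.2 extends to losses whose minimizer is unique, for each $F\in\mathcal F$, only for almost every index. Finally, the construction in Proposition 5.2 is not equivariant, and it would be useful to know whether finitely many auxiliary coordinates can make an equivariant family with property (Q) elicitable by continuous scores.
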